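\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assM}{Assumption M}
\newtheorem*{assK}{Assumption K}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}
\renewcommand{\theta}{\vartheta}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
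\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\risk}{\mathfrak R}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Rate-optimal static sensors for nonparametric velocity estimation in stochastic convection-diffusion equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the velocity field of a stationary stochastic convection-diffusion equation in dimension $d$ can be estimated from $N$ time-independent linear sensors, read continuously and without error on a fixed time interval. The diffusivity is a known constant, the drift is dissipative, and the velocity and the reaction coefficient are H\"older of orders $\beta\in(1,2]$ and $\beta-1$. For $2\le N\le\delta^{-d}$, the worst pointwise minimax risk on an interior compact set, optimised over all sensor systems of spatial resolution $\delta$, is of order $(N\log(\e/(N\delta^d)))^{-\beta/(2\beta+d)}$. The rate of Strauch and Tiepner can thus be improved by this logarithm and no further. Two sensors allow consistent estimation throughout the set as $\delta\to0$, while one never does. We also find the minimax rate for the usual local measurements with a fixed even or odd $H^3$ kernel $K$, taken on a grid or at one point. A single location permits consistent estimation there exactly when $d\le2$ and $\int K\ne0$.
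\end{abstract}

\noindent{\small\textit{2020 MSC:} Primary 60H15; secondary 62G05, 62K05, 62M15\\
\textit{key words:} Stochastic convection-diffusion equation, local measurements, sensor design, cross-periodogram, minimax lower bound.}

\section{Introduction}

Stochastic convection-diffusion equations model a quantity that spreads, is carried by a flow and is driven by random forcing. The flow often has to be inferred from a limited number of devices, each recording one spatial average of the field. This paper asks how accurately that can be done when the averages may be chosen freely.

Let $\Lambda\subset\R^d$ be a bounded domain with $C^2$ boundary and $W$ a cylindrical Brownian motion on $L^2(\Lambda)$. We consider the stationary solution of
\begin{equation}\label{eq:spde}
\mathrm dX(t)=AX(t)\dd t+\mathrm dW(t),\qquad A=\Delta+\theta\cdot\nabla+c,
\end{equation}
with Dirichlet boundary conditions, on a fixed interval $[0,T]$. The velocity field $\theta$ is to be estimated, and the reaction coefficient $c$ is an unknown nuisance function. Any known constant diffusivity $a>0$ is reduced to one by passing to $\sqrt aX(\cdot/a)$.

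Inference from finitely many functionals of such equations goes back to the spectral method of Huebner and Rozovskii \cite{HR}. Altmeyer and Rei\ss{} \cite{AR} introduced local measurements, in which $X$ is tested against a rescaled point spread function $K_{\delta,z}=\delta^{-d/2}K((\cdot-z)/\delta)$. For velocity estimation one records
\begin{equation}\label{eq:local}
\ip{X(t)}{K_{\delta,z}},\qquad\ip{X(t)}{\nabla K_{\delta,z}},\qquad\ip{X(t)}{\Delta K_{\delta,z}},\qquad0\le t\le T,
\end{equation}
at $N$ locations $z$. Altmeyer, Tiepner and Wahl \cite{ATW} obtained the rate $N^{-1/2}$ for a constant velocity. Strauch and Tiepner \cite{ST}, whose work is our starting point, obtained the pointwise rate $N^{-\beta/(2\beta+d)}$ for a $\beta$-H\"older field, $\beta\in(1,2]$. Both papers give matching lower bounds and conclude that consistency in finite time requires $N\to\infty$. Those lower bounds concern a fixed kernel of the form $K=\Delta^2\widetilde K$, and their constants depend on $K$. They cover neither nonnegative kernels nor sensors whose shape varies with $\delta$. For other observation schemes, see Hildebrandt and Trabs \cite{HT} on space-time grids and Pasemann and Rei\ss{} \cite{PR} on observation of the field in white noise.

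Our results hold under the smoothness and dissipativity conditions of Assumption M below. We allow any $N$ time-independent test functions whose linear span satisfies $\norm{\nabla\varphi}\le\delta^{-1}\norm\varphi$. For $2\le N\le\delta^{-d}$, the best pointwise rate that can be guaranteed throughout an interior compact set is
\begin{equation}\label{eq:n}
n^{-\beta/(2\beta+d)},\qquad\text{where}\quad n=N\log\frac{\e}{N\delta^d}
\end{equation}
(Theorems \ref{thm:upper} and \ref{thm:lower}). The rate of \cite{ST} is therefore optimal among all designs only when $N\asymp\delta^{-d}$. At the other extreme, two scalar signals give consistent estimates at every point of the set, whereas one signal never does (Theorem \ref{thm:one}). If the two test functions may be distributions, the field on that set is recovered exactly (Corollary \ref{cor:exact}).

A gain already occurs in the scheme \eqref{eq:local}. For a fixed, compactly supported, even or odd kernel $K\in H^3(\R^d)$, put
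\begin{equation}\label{eq:LK}
\cL_K(s)=\begin{cases}
\log(\e s)&\text{if }d=1\text{ and }\int K\ne0,\\
\log(\e\log(\e s))&\text{if }d=2\text{ and }\int K\ne0,\\
1&\text{otherwise,}
\end{cases}\qquad s\ge1.
\end{equation}
The minimax rate for $\theta(z)$ from the single location $z$ is $\cL_K(1/\delta)^{-1/2}$. On a grid of small mesh $r\ge2\delta$, the rate is $(r^{-d}\cL_K(r/\delta))^{-\beta/(2\beta+d)}+r^\beta$ (Theorems \ref{thm:Kupper} and \ref{thm:Klower}). In particular, an ordinary nonnegative point spread function at one location suffices for consistency in dimensions one and two. The kernel condition in the lower bounds of \cite{ATW,ST} thus cannot simply be removed.

The logarithm has the following origin. At temporal frequency $\omega$, the velocity changes the correlation between two signals by at most a multiple of $|\omega|^{-1/2}$. Each octave of frequencies then carries a bounded amount of information per sensor. A fixed kernel of mean zero uses only the octaves near $\delta^{-2}$, while a kernel with a suitable cusp uses all octaves between $N^{2/d}$ and $\delta^{-2}$. Different octaves of the same pair of signals can even be assigned to different locations.

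Several of our tools are classical. The estimator is built from tapered cross-periodograms \cite{Br}. The lower bounds use a finite-time version of Whittle's information formula \cite{Wh}, in the spirit of \cite{IR} and of the Hilbert--Schmidt bounds in \cite{ATW,PR}. The weighted estimates follow Agmon's method \cite{Ag}. Logarithmic information at a critical order is familiar from \cite{HR}, from the reaction coefficient in dimension two \cite[Section 5.2]{ATW}, where nonnegative kernels also play a special role, and from infill asymptotics \cite{Ca}. Measuring a velocity through patterned masks is the principle of spatial filtering velocimetry \cite{AA}.

Section \ref{sec:approach} introduces the sensors and the estimator. Upper bounds are stated in Section \ref{sec:upper} and lower bounds in Section \ref{sec:lower}. Section \ref{sec:proofs} contains the proofs.

\paragraph{Notation}
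Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d,\Lambda,T$, on $\beta,L,\cJ$ introduced below, and on fixed auxiliary functions. They depend on $K$ only in statements involving $K$. The $L^2$ norm and inner product are $\norm\cdot$ and $\ip\cdot\cdot$, the latter being linear in its first argument. Functions on $\Lambda$ are extended by zero. We write $B(z,\rho)$ for a closed ball, $D\theta$ for the Jacobian and $\norm\cdot_\HS$ for the Hilbert--Schmidt norm. The unitary Fourier transform in space is $\cF$, and $\hat g(\omega)=\int\e^{\ii\omega t}g(t)\dd t$ is the transform in time. A set is $r$-separated if its points are at least $r$ apart.

\section{Sensor systems and the estimation approach}\label{sec:approach}

The following conditions are in force throughout.

\begin{assM}
Let $\beta\in(1,2]$ and $L>0$.
\begin{enumerate}
\item The pair $(\theta,c)$ belongs to the class $\Theta$ in which $\theta$, $D\theta$ and $c$ are bounded by $L$, the functions $D\theta$ and $c$ are $(\beta-1)$-H\"older with constant $L$, and $c\le\frac12\nabla\cdot\theta$.
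\item $X(t)=\int_{-\infty}^t\e^{(t-s)A}\dd W(s)$ is the stationary solution of \eqref{eq:spde}.
\item The target set $\cJ\subset\Lambda$ is compact with nonempty interior.
\end{enumerate}
\end{assM}

The smoothness conditions are those of \cite{ST}, whose lower bounds also assume stationarity and imply our sign condition. That condition gives $\operatorname{Re}\ip{-Au}{u}\ge\norm{\nabla u}^2$. Hence the semigroup is exponentially stable, and $\ip{X(t)}\varphi$ is defined for all $\varphi\in L^2(\Lambda)$. We put $\rho_0=\min\{1,\operatorname{dist}(\cJ,\partial\Lambda)/5\}$ and let $\cJ'$ be the closed $\rho_0$-neighbourhood of $\cJ$.

A \emph{sensor system} is a finite-dimensional space $\cE\subset L^2(\Lambda)$ of real functions. The data are the processes $(\ip{X(t)}\varphi)_{0\le t\le T}$, $\varphi\in\cE$, so $\dim\cE$ counts scalar signals. The system has \emph{resolution} $\delta$ if
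\[
\cE\subset H_0^1(\Lambda)\qquad\text{and}\qquad\norm{\nabla\varphi}\le\delta^{-1}\norm\varphi\quad\text{for all }\varphi\in\cE.
\]
By the min-max principle, this forces $\dim\cE\lesssim\delta^{-d}$. For $K\in H^3(\R^d)$, the measurements \eqref{eq:local} at $N$ locations with disjoint supports form a system of dimension at most $(d+2)N$ and resolution a constant multiple of $\delta$. We measure the quality of $\cE$ by
\[
\risk(\cE,x)=\inf_{\hat\theta}\sup_{(\theta,c)\in\Theta}\E|\hat\theta-\theta(x)|,\qquad\risk(\cE)=\sup_{x\in\cJ}\risk(\cE,x),
\]
where the infimum runs over all estimators based on the data.

\paragraph{The cross-periodogram estimator}
Fix a real taper $\chi\in C_c^\infty((0,T))$ with $\int\chi^2=1$. For integers $\nu\ge1$, let
\[
Y_\nu(\varphi)=\int_0^T\chi(t)\e^{-\ii\nu t}\ip{X(t)}\varphi\dd t.
\]
Let $\Phi\in H^1(\R^d)\setminus\{0\}$ be real, compactly supported, and even or odd. Write $\Phi_z=\Phi(\cdot-z)$, and let $G_\omega=(\ii\omega-\Delta)^{-1}$ on $\R^d$. For $\omega>0$, define
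\begin{gather*}
\Gamma_\Phi(\omega)=\int_{\R^d}\frac{2\omega\,\xi\xi^\top}{(\omega^2+|\xi|^4)^2}|\cF\Phi(\xi)|^2\dd\xi,\\
\sigma_\Phi(\omega)=\norm{G_\omega\Phi}\,\norm{G_\omega\nabla\Phi},\qquad
\gamma_\Phi(\omega)=\frac{\lambda_{\min}(\Gamma_\Phi(\omega))}{\sigma_\Phi(\omega)}.
\end{gather*}
The Cauchy--Schwarz inequality and $2\omega|\xi|/(\omega^2+|\xi|^4)\le2\omega^{-1/2}$ give
\begin{equation}\label{eq:gamma}
0<\gamma_\Phi(\omega)\le2\omega^{-1/2}.
\end{equation}
We will see that $\Im(Y_\nu(\Phi_z)\overline{Y_\nu(\nabla\Phi_z)})$ has mean close to $\Gamma_\Phi(\nu)\theta(z)$ and standard deviation $O(\sigma_\Phi(\nu))$. For a finite nonempty set $\cN$ of positive integers, this suggests
\begin{equation}\label{eq:est}
\tilde\theta_z=\frac1\cI\sum_{\nu\in\cN}\gamma_\Phi(\nu)^2\,\Gamma_\Phi(\nu)^{-1}\Im\Big(Y_\nu(\Phi_z)\overline{Y_\nu(\nabla\Phi_z)}\Big),\qquad\cI=\sum_{\nu\in\cN}\gamma_\Phi(\nu)^2.
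\end{equation}
On the grid $Z_r=r\Z^d\cap\cJ'$, we smooth these values with a bandwidth $h\in r\mathbb N$, $h\le\rho_0/\sqrt d$:
\begin{equation}\label{eq:smooth}
\hat\theta(x)=\sum_{z\in Z_r}w_z(x)\tilde\theta_z,\qquad w_z(x)=\Big(\frac rh\Big)^d\prod_{i=1}^d\Big(1-\frac{|x_i-z_i|}h\Big)_+,\qquad x\in\cJ.
\end{equation}
These weights average the multilinear interpolation weights of the $(h/r)^d$ cosets of $h\Z^d$ in $r\Z^d$. They therefore reproduce affine functions, and
\begin{equation}\label{eq:weights}
\Big|\sum_zw_z(x)\theta(z)-\theta(x)\Big|\lesssim h^\beta,\qquad\sum_zw_z(x)^2\le(r/h)^d.
\end{equation}

\paragraph{Multiscale kernels}
Fix a nonzero real radial $f_0\in C_c^\infty(\R^d)$ supported in $B(0,1/2)$, and put $\phi=\Delta^2(f_0*f_0)$. Then $\cF\phi\ge0$. For integers $0\le p\le q$, set
\begin{equation}\label{eq:cusp}
\phi_j(y)=2^{j(d+1)/2}\phi(2^jy),\qquad K^{p,q}=\sum_{j=p}^q\phi_j.
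\end{equation}
The exponent is chosen so that, at frequency $\nu\asymp4^j$, the term $\phi_j$ determines the order of both $\norm{G_\nu K^{p,q}}$ and $\norm{G_\nu\nabla K^{p,q}}$. Kernels with distant index ranges hardly interfere. They can be placed at different locations and added into one sensor.

\section{Convergence rates: Upper bound results}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Grant Assumption M. Let $2\le N\le\delta^{-d}$, and let $n$ be as in \eqref{eq:n}. There is a sensor system $\cE\subset C_c^\infty(\Lambda)$ of dimension at most $N$ and resolution $\delta$ such that
\[
\risk(\cE)\lesssim n^{-\beta/(2\beta+d)}.
\]
\end{theorem}

\begin{remark}[convergence rate]
If $N\asymp\delta^{-s}$ with $0<s<d$, the rate is $(N\log N)^{-\beta/(2\beta+d)}$. In this regime the system consists of one kernel $K^{p,q}$ and its gradient, translated to a grid with non-overlapping supports. This kernel has the form $\Delta^2\widetilde K$ required in \cite[Section 4]{ST}, but its shape changes with $\delta$. For $N=2$, the rate is $(\log(1/\delta))^{-\beta/(2\beta+d)}$.
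\end{remark}

Without a limit on the resolution, the construction yields exact recovery.

\begin{corollary}\label{cor:exact}
Grant Assumption M. There are distributions $\varphi,\psi\in H^{-2}(\R^d)$, supported in $\Lambda$ and independent of $(\theta,c)$, with the following property. The variables $Y_\nu(\varphi)$ and $Y_\nu(\psi)$, $\nu\ge1$, are defined by almost surely convergent series, and a fixed measurable function of them equals $\theta|_\cJ$ almost surely under every $(\theta,c)\in\Theta$.
\end{corollary}

We next turn to the measurements \eqref{eq:local} with a fixed kernel.

\begin{assK}
The kernel $K\in H^3(\R^d)$ is real, nonzero, even or odd, and supported in $B(0,1)$.
\end{assK}

Let $\cE_{\delta,z}$ be the span of $K_{\delta,z},\partial_1K_{\delta,z},\dots,\partial_dK_{\delta,z}$ and $\Delta K_{\delta,z}$. For a finite set $Z$, put $\cE_\delta(Z)=\sum_{z\in Z}\cE_{\delta,z}$.

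\begin{theorem}\label{thm:Kupper}
Grant Assumptions M and K. There is $r_0>0$ such that the following bounds hold for $0<2\delta\le r\le r_0$.
\begin{enumerate}
\item $\risk(\cE_{\delta,z},z)\lesssim\cL_K(1/\delta)^{-1/2}$ for every $z\in\cJ$.
\item $\risk(\cE_\delta(Z_r))\lesssim\big(r^{-d}\cL_K(r/\delta)\big)^{-\beta/(2\beta+d)}+r^\beta$.
\end{enumerate}
\end{theorem}

The estimators are \eqref{eq:est} and \eqref{eq:smooth}, so the Laplacian measurement is not used. The number of locations in (ii) is of order $r^{-d}$, and for $\cL_K=1$ the bound is the rate of \cite[Theorem 3.1]{ST}. The term $r^\beta$ is the cost of interpolating between locations. It matters only when $\cL_K(r/\delta)>r^{-2\beta}$.

\section{Lower bounds}\label{sec:lower}

The first lower bound imposes no condition on the shape, support or position of the sensors.

\begin{theorem}\label{thm:lower}
Grant Assumption M. For every $\varepsilon>0$, there is $c_\varepsilon>0$ with the following property. If $1\le N\le\delta^{-d}$ and $\cE$ has dimension at most $N$ and resolution $\delta$, then
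\[
\risk(\cE,x)\ge c_\varepsilon\Big(N\log\frac{\e}{N\delta^d}\Big)^{-\beta/(2\beta+d)}
\]
for all $x\in\cJ$ outside a set of Lebesgue measure at most $\varepsilon$.
\end{theorem}

The exceptional set allows for systems that concentrate their sensors near a few points. Taking $\varepsilon$ below the measure of $\cJ$ and using Theorem \ref{thm:upper}, we obtain
\[
\inf\big\{\risk(\cE):\dim\cE\le N,\ \cE\text{ has resolution }\delta\big\}\asymp\Big(N\log\frac{\e}{N\delta^d}\Big)^{-\beta/(2\beta+d)}
\]
uniformly in $2\le N\le\delta^{-d}$. The restriction $N\ge2$ is necessary.

\begin{theorem}\label{thm:one}
Grant Assumption M. For every $\varepsilon>0$, there is $c_\varepsilon>0$ such that every one-dimensional $\cE\subset L^2(\Lambda)$ satisfies $\risk(\cE,x)\ge c_\varepsilon$ for all $x\in\cJ$ outside a set of measure at most $\varepsilon$.
\end{theorem}

A related obstruction for one point evaluation in $d=1$, with constant coefficients and a different noise, appears in \cite[Proposition 2.3(iii)]{HT}. Our last result shows that Theorem \ref{thm:Kupper} is sharp in all three cases of \eqref{eq:LK}.

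\begin{theorem}\label{thm:Klower}
Grant Assumptions M and K. There is $r_0>0$ such that the following bounds hold for $0<2\delta\le r\le r_0$.
\begin{enumerate}
\item $\risk(\cE_{\delta,z},z)\gtrsim\cL_K(1/\delta)^{-1/2}$ for every $z\in\cJ$.
\item $\risk(\cE_\delta(Z_r))\gtrsim\big(r^{-d}\cL_K(r/\delta)\big)^{-\beta/(2\beta+d)}+r^\beta$.
\end{enumerate}
\end{theorem}

\begin{remark}[submodels]
The proofs use the known reaction coefficient $c\equiv-L$. The alternatives may be taken to be gradient fields, as in \cite{ST}, or divergence-free if $d\ge2$. The parity of $K$ is not used in Theorem \ref{thm:Klower}.
\end{remark}

\section{Technical supplement: Resolvent estimates and proofs}\label{sec:proofs}

From now on, function spaces are complexified. We have $A^*u=\Delta u-\nabla\cdot(\theta u)+cu$. For $\omega\in\R$, put
\[
R_\omega=(\ii\omega-A^*)^{-1},\qquad\ell=\ell_\omega=(1\vee|\omega|)^{-1/2}.
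\]
For compactly supported $g\in L^2(\R;L^2(\Lambda))$, let $X(g)=\int\ip{X(t)}{g(t)}\dd t$, extended complex-linearly from real $g$. This is the Wiener integral of $s\mapsto\int_0^\infty\e^{tA^*}g(s+t)\dd t$, whose Fourier transform is $R_\omega\hat g(\omega)$. The It\^o and Plancherel isometries yield
\begin{equation}\label{eq:cov}
\E\big[X(g)\overline{X(g')}\big]=\frac1{2\pi}\int_\R\ip{R_\omega\hat g(\omega)}{R_\omega\hat g'(\omega)}\dd\omega
\end{equation}
for any two such functions $g,g'$.

A superscript $0$ refers to the parameter $(0,-L)\in\Theta$. Thus $R^0_\omega=(\ii\omega+H)^{-1}$, where $H=L-\Delta$ has Dirichlet boundary conditions, and
\begin{equation}\label{eq:real}
\ip{R^0_\omega\varphi}{R^0_\omega\psi}=\ip{(\omega^2+H^2)^{-1}\varphi}\psi\in\R\qquad\text{for real }\varphi,\psi.
\end{equation}
By comparison of volumes, an $r$-separated set $Z\subset\cJ'$ with $r\le1$ satisfies
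\begin{equation}\label{eq:pack}
\#Z\le C_0r^{-d},\qquad\sum_{z'\in Z\setminus\{z\}}|z-z'|^{-d-1}\lesssim r^{-d-1}\quad(z\in Z).
\end{equation}

\subsection{The resolvent}

Let $\norm u_+^2=\ell^{-2}\norm u^2+\norm{\nabla u}^2$ on $H_0^1(\Lambda)$, and let $\norm\cdot_-$ be the dual norm. The real part of $\ip{(\ii\omega-A^*)u}u$ is at least $\norm{\nabla u}^2$. Its imaginary part differs from $\omega\norm u^2$ by at most $L\norm u\norm{\nabla u}$. By Poincar\'e's inequality, its modulus is therefore $\gtrsim\norm u_+^2$. The Lax--Milgram lemma gives
\begin{equation}\label{eq:energy}
\norm{R_\omega f}_+\lesssim\norm f_-,\qquad f\in H^{-1}(\Lambda),
\end{equation}
uniformly over $\Theta$ and $\omega$. The same holds for $G_\omega$ on $\R^d$ when $|\omega|\ge1$. In particular, $\norm{R_\omega}\lesssim\ell^2$ on $L^2(\Lambda)$. The identity $R_\omega=(I+\ii(\omega'-\omega)R_\omega)R_{\omega'}$ then shows that
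\begin{equation}\label{eq:slow}
\norm{R_\omega\varphi}\lesssim(1+\ell_\omega^2|\omega-\omega'|)\norm{R_{\omega'}\varphi}.
\end{equation}
We will use the product rule in the two forms
\begin{align}
(\ii\omega-A^*)(\eta u)-\eta(\ii\omega-A^*)u
&=-\nabla\cdot(u\nabla\eta)-\nabla\eta\cdot\nabla u+u\,\theta\cdot\nabla\eta\label{eq:comm1}\\
&=-2\nabla\cdot(u\nabla\eta)+(\Delta\eta+\theta\cdot\nabla\eta)u.\label{eq:comm2}
\end{align}
The first holds for bounded Lipschitz $\eta$, the second for smooth $\eta$. With $\theta=0$, both hold for $\ii\omega-\Delta$ on $\R^d$. Write $\mu_{z,\rho}(y)=1+|y-z|/\rho$. For $z\in\cJ'$, let $\eta_z\in C_c^\infty(\Lambda)$ be the translate of a fixed radial cutoff, equal to one on $B(z,2\rho_0)$ and supported in $B(z,3\rho_0)$.

\begin{lemma}\label{lem:res}
Let $\ell\le\rho\le1$, $m\ge0$ and $\mu=\mu_{z,\rho}$. Let $Q=R_\omega$, or $Q=G_\omega$ with $|\omega|\ge1$. Constants may depend on $m$.
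\begin{enumerate}
\item If $u=Q(f+\nabla\cdot F)$, then $\norm{\mu^mu}+\ell\norm{\mu^m\nabla u}\lesssim\ell^2\norm{\mu^mf}+\ell\norm{\mu^mF}$.
\item If $\varphi\in L^2$ is supported in $B(z,\rho)$, then $\norm{\mu^mQ\varphi}\lesssim\norm{Q\varphi}$.
\item Let $Z\subset\cJ'$ be $r$-separated, $\rho\le r\le1$, and let $u_z=Q\varphi_z$ with $\varphi_z\in L^2$ supported in $B(z,\rho)$. Then
\[
\Big|\,\big\lVert\textstyle\sum_zu_z\big\rVert^2-\sum_z\norm{u_z}^2\Big|\lesssim(\rho/r)^{d+1}\sum_z\norm{u_z}^2.
\]
\item If $|\omega|\ge1$, $z\in\cJ'$ and $\varphi\in L^2$ is supported in $B(z,\rho_0)$, then $\norm{R_\omega\varphi-G_\omega\varphi}\lesssim\ell\norm{G_\omega\varphi}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). For $m=0$, use \eqref{eq:energy} and $\norm{f+\nabla\cdot F}_-\le\ell\norm f+\norm F$. For $m>0$, take $\eta=\min\{(b+\mu)^m,k\}$ with $b\ge m$, so that $|\nabla\eta|\le(m/b)\ell^{-1}\eta$. Apply the case $m=0$ to $\eta u$, using \eqref{eq:comm1} and $\eta\nabla\cdot F=\nabla\cdot(\eta F)-\nabla\eta\cdot F$. This gives
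\[
\norm{\eta u}+\ell\norm{\eta\nabla u}\lesssim\ell^2\norm{\eta f}+\ell\norm{\eta F}+\frac mb\big(\norm{\eta u}+\ell\norm{\eta\nabla u}\big),
\]
with a constant independent of $b$ and $k$. Fix $b$ large enough to absorb the last term, and let $k\to\infty$.

(ii). Put $u=Q\varphi$. Let $\eta$ vanish on $B(z,\rho)$ and equal one outside $B(z,2\rho)$, with $|\nabla\eta|\lesssim\rho^{-1}$ and $|\Delta\eta|\lesssim\rho^{-2}$. By \eqref{eq:comm2} and (i), $\norm{\mu^m\eta u}\lesssim(\ell/\rho)\norm u$. On the support of $1-\eta$, we have $\mu\le3$.

(iii). Since $\mu_{z,\rho}\,\mu_{z',\rho}\ge|z-z'|/\rho$, part (ii) gives $|\ip{u_z}{u_{z'}}|\lesssim(\rho/|z-z'|)^{d+1}\norm{u_z}\norm{u_{z'}}$. Sum over $z\ne z'$ and use \eqref{eq:pack}.

(iv). With $u=G_\omega\varphi$ and $\eta=\eta_z$, we have
\begin{align*}
(\ii\omega-A^*)(\eta u)&=\varphi+\nabla\cdot(\eta u\theta-2u\nabla\eta)+(\Delta\eta-c\eta)u,\\
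(\ii\omega-\Delta)((1-\eta)u)&=2\nabla\cdot(u\nabla\eta)-u\Delta\eta.
\end{align*}
By (i), both $\norm{R_\omega\varphi-\eta u}$ and $\norm{(1-\eta)u}$ are $O(\ell\norm u)$.
\end{proof}

The next lemma identifies the cross-spectrum of a kernel and its derivative.

\begin{lemma}\label{lem:exp}
Let $z\in\cJ'$, $\omega\ge1$ and $\ell\le\rho\le\rho_0$. Let $\Phi$ be as in Section \ref{sec:approach} and supported in $B(0,\rho)$. Then
\[
\big|\ip{R_\omega\Phi_z}{R_\omega\partial_i\Phi_z}-\ii\,(\Gamma_\Phi(\omega)\theta(z))_i\big|\lesssim\ell\rho^\beta\sigma_\Phi(\omega),\qquad1\le i\le d.
\]
\end{lemma}

\begin{proof}
Translate so that $z=0$, and write $G=G_\omega$, $\eta=\eta_z$, $\mu=\mu_{z,\rho}$. Define
\begin{gather*}
u_0=G\Phi,\qquad u_1=-G\nabla\cdot(u_0\theta(0)),\\
u_2=G\big[c(0)u_0-\nabla\cdot\big(u_0D\theta(0)y+u_1\theta(0)\big)\big].
\end{gather*}
The functions $u_0$ and $u_2$ have the parity of $\Phi$, and $u_1$ has the opposite parity. For each fixed $m$, Lemma \ref{lem:res}(i),(ii) gives
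\begin{equation}\label{eq:uj}
\norm{\mu^mu_0}\lesssim\norm{u_0},\qquad\norm{\mu^mu_1}\lesssim\ell\norm{u_0},\qquad\norm{\mu^mu_2}\lesssim\ell\rho\norm{u_0}.
\end{equation}
On $B(0,3\rho_0)$, the sum $u=u_0+u_1+u_2$ satisfies $(\ii\omega-A^*)u=\Phi+f+\nabla\cdot F$, where
\begin{align*}
F&=(\theta-\theta(0)-D\theta(0)y)u_0+(\theta-\theta(0))u_1+\theta u_2,\\
f&=(c(0)-c)u_0-c(u_1+u_2).
\end{align*}
The H\"older conditions, $|y|\le\rho\mu$ and \eqref{eq:uj} show that, on this ball,
\[
\norm F+\ell\norm f\lesssim(\rho^\beta+\ell\rho+\ell\rho^{\beta-1})\norm{u_0}\lesssim\rho^\beta\norm{u_0}.
\]
On $\{\eta\ne1\}$ we have $\mu\gtrsim1/\rho$, so the norm of $u$ on that set is $O(\rho^2\norm{u_0})$. Hence \eqref{eq:comm2} and Lemma \ref{lem:res}(i) yield
\[
\norm{R_\omega\Phi-\eta u}\lesssim\ell\rho^\beta\norm{u_0}.
\]
Construct $v=v_0+v_1+v_2$ in the same way from $\partial_i\Phi$, whose parity is opposite to that of $\Phi$. Since $\eta$ is even,
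\begin{align*}
\ip{\eta u}{\eta v}&=\ip{\eta^2(u_0+u_2)}{v_1}+\ip{\eta^2u_1}{v_0+v_2}\\
&=\ip{u_0}{v_1}+\ip{u_1}{v_0}+O(\ell\rho^2\norm{u_0}\norm{v_0}).
\end{align*}
Finally, Plancherel's theorem gives
\[
\ip{u_0}{v_1}+\ip{u_1}{v_0}=\int\frac{-\ii\xi_i|\cF\Phi(\xi)|^2}{\omega^2+|\xi|^4}\;2\operatorname{Re}\frac{-\ii\,\theta(0)\cdot\xi}{\ii\omega+|\xi|^2}\dd\xi=\ii\,(\Gamma_\Phi(\omega)\theta(0))_i.\qedhere
\]
\end{proof}

\subsection{Properties of the cross-periodogram}

\begin{lemma}\label{lem:dft}
Let $\varphi,\psi,\varphi_\nu\in L^2(\Lambda)$ be real, and let $\nu$ range over finitely many positive integers.
\begin{enumerate}
\item $\E|\sum_\nu Y_\nu(\varphi_\nu)|^2\lesssim\sum_\nu\norm{R_\nu\varphi_\nu}^2$.
\item $|\E[Y_\nu(\varphi)\overline{Y_\nu(\psi)}]-\ip{R_\nu\varphi}{R_\nu\psi}|\lesssim\nu^{-2}\norm{R_\nu\varphi}\norm{R_\nu\psi}$.
\item $|\Im\E[Y_\nu(\varphi)\overline{Y_\nu(\psi)}]|\lesssim\nu^{-1/2}\norm{R_\nu\varphi}\norm{R_\nu\psi}$.
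\end{enumerate}
\end{lemma}

\begin{proof}
(i). Put $k(s)=(1+|s|)|\hat\chi(s)|$. By \eqref{eq:cov} and \eqref{eq:slow}, the left side is at most a multiple of $\int(\sum_\nu k(\omega-\nu)\norm{R_\nu\varphi_\nu})^2\dd\omega$. Apply the Cauchy--Schwarz inequality, noting that $\sup_\omega\sum_\nu k(\omega-\nu)$ and $\int k$ are finite.

(ii). The expectation is the average of $\ip{R_{\nu+s}\varphi}{R_{\nu+s}\psi}$ against the probability density $|\hat\chi(s)|^2/(2\pi)$, which is even and rapidly decreasing. Insert
\[
R_{\nu+s}=(I-\ii sR_\nu-s^2R_{\nu+s}R_\nu)R_\nu,\qquad\norm{R_{\nu+s}}\lesssim(1+|s|)/\nu.
\]
The two terms linear in $s$ integrate to zero, and the remaining error terms have the stated size.

(iii). The resolvent identity and Lemma \ref{lem:res}(i) give $\norm{R_\nu\varphi-R_\nu^0\varphi}=\norm{R^0_\nu(A^*+H)R_\nu\varphi}\lesssim\nu^{-1/2}\norm{R_\nu\varphi}$, and likewise for $\psi$. Now use \eqref{eq:real} and (ii).
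\end{proof}

\begin{proposition}\label{prop:est}
Let $\rho\le r\le\rho_0$, let $\Phi$ be supported in $B(0,\rho)$, let $Z\subset\cJ'$ be $r$-separated, and suppose that $\min\cN\ge r^{-2}$. For $z\in Z$ and real weights $w_z$, the estimators \eqref{eq:est} satisfy
\[
|\E\tilde\theta_z-\theta(z)|\lesssim\frac1\cI\sum_{\nu\in\cN}\frac{(\rho\vee\nu^{-1/2})^\beta}\nu,\qquad
\E\Big|\sum_{z\in Z}w_z(\tilde\theta_z-\E\tilde\theta_z)\Big|^2\lesssim\frac1\cI\sum_{z\in Z}w_z^2.
\]
The constants do not depend on $\Phi$.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:exp}, \ref{lem:dft}(ii) and \ref{lem:res}(iv), the mean of the imaginary part in \eqref{eq:est} differs from $\Gamma_\Phi(\nu)\theta(z)$ by $O(\nu^{-1/2}(\rho\vee\nu^{-1/2})^\beta\sigma_\Phi(\nu))$. The bias bound follows from $\norm{\Gamma_\Phi^{-1}}\sigma_\Phi=1/\gamma_\Phi$ and \eqref{eq:gamma}.

For the variance, consider the arrays
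\[
\big(Y_\nu(\Phi_z)/\norm{G_\nu\Phi}\big)_{z,\nu}\qquad\text{and}\qquad\big(Y_\nu(\partial_i\Phi_z)/\norm{G_\nu\nabla\Phi}\big)_{z,\nu}.
\]
By Lemmas \ref{lem:dft}(i) and \ref{lem:res}(iii),(iv), the latter with $r$ in place of $\rho$, their real and imaginary parts have covariance matrices of bounded operator norm. Each coordinate of $\sum_zw_z\tilde\theta_z$ is a sum of $2d$ forms $V^\top bV'$. Here $V,V'$ are two of these real Gaussian vectors, and $b$ is diagonal with $|b_{z,\nu}|\le|w_z|\gamma_\Phi(\nu)/\cI$. Let $\Sigma,\Sigma'$ be their covariances and $\Sigma''$ their cross-covariance, which also has bounded norm. Wick's formula gives
\[
\operatorname{Var}(V^\top bV')=\operatorname{tr}(b\Sigma b\Sigma')+\operatorname{tr}(b\Sigma''b\Sigma'')\lesssim\norm b_\HS^2\le\cI^{-1}\sum_zw_z^2.\qedhere
\]
\end{proof}

\subsection{Proof of the upper bounds}

For $\Phi=f_{\delta,0}$ and $t=\delta^2\nu$, a change of variables gives
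\begin{equation}\label{eq:scale}
\norm{G_\nu\Phi}=\delta^2\norm{G_tf},\quad\norm{G_\nu\nabla\Phi}=\delta\norm{G_t\nabla f},\quad\Gamma_\Phi(\nu)=\delta^4\Gamma_f(t),\quad\gamma_\Phi(\nu)=\delta\gamma_f(t).
\end{equation}

\subsubsection{Multiscale sensors}

\begin{lemma}\label{lem:cusp}
For $\nu\ge1$, define the integer $j_\nu$ by $4^{j_\nu}\le\nu<4^{j_\nu+1}$. Let $\Phi=K^{p,q}$.
\begin{enumerate}
\item For all $j\ge0$, we have $\nu^{3/4}\norm{G_\nu\phi_j}+\nu^{1/4}\norm{G_\nu\nabla\phi_j}\lesssim2^{-|j-j_\nu|/2}$.
\item If $p\le j_\nu\le q$, then $\norm{G_\nu\Phi}\asymp\nu^{-3/4}$, $\norm{G_\nu\nabla\Phi}\asymp\nu^{-1/4}$ and $\gamma_\Phi(\nu)\asymp\nu^{-1/2}$.
\item There is a constant $C_\phi$ such that $\norm{\nabla f}\le C_\phi2^q\norm f$ on the span of $\Phi,\partial_1\Phi,\dots,\partial_d\Phi$.
\end{enumerate}
All constants are independent of $p$ and $q$.
\end{lemma}

\begin{proof}
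(i). Since $\cF\phi(\xi)=O(|\xi|^4)$ at the origin, $\norm{G_t\phi}+\norm{G_t\nabla\phi}\lesssim(1+t)^{-1}$ for $t>0$. As $\phi_j=2^{j/2}\phi_{2^{-j},0}$, \eqref{eq:scale} gives
\[
\norm{G_\nu\phi_j}\lesssim\frac{2^{j/2}}{\nu+4^j},\qquad\norm{G_\nu\nabla\phi_j}\lesssim\frac{2^{3j/2}}{\nu+4^j}.
\]
The claim follows by considering $j\le j_\nu$ and $j>j_\nu$ separately.

(ii). The upper bounds follow from (i) and \eqref{eq:gamma}. Since $\cF\Phi\ge\cF\phi_{j_\nu}\ge0$, the two norms and $\lambda_{\min}(\Gamma_\Phi(\nu))$ are at least their values for $\phi_{j_\nu}$. By \eqref{eq:scale} with $t\in[1,4]$, these values are of order $\nu^{-3/4}$, $\nu^{-1/4}$ and $\nu^{-3/2}$.

(iii). The spanning functions are orthogonal because $\Phi$ is radial. From $\cF\Phi\ge\cF\phi_q\ge0$ we get $\norm\Phi\gtrsim2^{q/2}$ and $\norm{\partial_i\Phi}\gtrsim2^{3q/2}$. The triangle inequality gives $\norm{\nabla\Phi}\lesssim2^{3q/2}$ and $\norm{\nabla\partial_i\Phi}\lesssim2^{5q/2}$.
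\end{proof}

The next lemma lets many locations share two sensors.

\begin{lemma}\label{lem:share}
Let $S$ be a finite set of integers $j$ with $2^{-j}\le\rho_0$. Given $z_j\in\cJ'$ and $i_j\in\{1,\dots,d\}$, put
\begin{equation}\label{eq:pair}
\varphi=\sum_{j\in S}\phi_j(\cdot-z_j),\qquad\psi=\sum_{j\in S}\partial_{i_j}\phi_j(\cdot-z_j).
\end{equation}
Let $p\ge M\ge1$ be integers. Suppose that $j\in S$ and $(z_j,i_j)=(z,i)$ whenever $p\le j<p+3M$. Then there is a quadratic form $\check\theta$ in the variables $Y_\nu(\varphi),Y_\nu(\psi)$, $4^{p+M}\le\nu<4^{p+2M}$, with coefficients depending only on $p$ and $M$, such that
\[
\E|\check\theta-\theta_i(z)|^2\lesssim1/M.
\]
\end{lemma}

\begin{proof}
Take $\Phi=K^{p,p+3M-1}$, and let $\cN$ be the stated set of frequencies. By Lemma \ref{lem:cusp}(ii), $\cI\asymp\sum_{\nu\in\cN}\nu^{-1}\asymp M$. Since $\Phi$ is radial, $\Gamma_\Phi(\nu)$ is a multiple of the identity. The $i$-th coordinate of \eqref{eq:est} thus involves only $\Phi_z$ and $\partial_i\Phi_z$. By Proposition \ref{prop:est} with $\rho=r=2^{-p}$, its bias is $O(2^{-p\beta})$. Define $\check\theta$ by substituting $\varphi$ and $\psi$ for these two functions.

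Every index $j\in S$ outside $[p,p+3M)$ satisfies $|j-j_\nu|>M$ for $\nu\in\cN$. Lemmas \ref{lem:res}(iv) and \ref{lem:cusp} therefore give
\[
\norm{R_\nu(\varphi-\Phi_z)}\lesssim2^{-M/2}\norm{G_\nu\Phi},\qquad\norm{R_\nu(\psi-\partial_i\Phi_z)}\lesssim2^{-M/2}\norm{G_\nu\nabla\Phi}.
\]
By Lemma \ref{lem:dft}(iii), the substitution changes the mean by at most a multiple of
\[
2^{-M/2}\,\cI^{-1}\sum_{\nu\in\cN}\gamma_\Phi(\nu)\nu^{-1/2}\lesssim2^{-M/2}.
\]
Moreover, $\norm{R_\nu\varphi}\lesssim\norm{G_\nu\Phi}$ and $\norm{R_\nu\psi}\lesssim\norm{G_\nu\nabla\Phi}$. The variance argument of Proposition \ref{prop:est} thus gives $\operatorname{Var}\check\theta\lesssim1/\cI$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\cL=n/N\ge1$ and $h_*=n^{-1/(2\beta+d)}$. We may assume that $n$ exceeds any fixed constant, since otherwise $\cE=\{0\}$ and $\hat\theta=0$ suffice. Let $q$ be the largest integer with $C_\phi2^q\le\delta^{-1}$.

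\paragraph{Case 1: $h_*\ge N^{-1/d}$.}
Let $r=C_1N^{-1/d}$, where $C_1\ge16C_\phi$ and $C_1^d\ge(d+1)C_0$. Then $r\le C_1h_*$ is small. Let $p$ be the smallest integer with $2^{-p}\le r/2$. We have
\[
2^{q-p}\ge\frac r{8C_\phi\delta}\ge2\e^{(\cL-1)/d},
\]
so $q-p\gtrsim\cL$. Take $\Phi=K^{p,q}$, and let $\cE$ be spanned by $\Phi_z$ and $\partial_i\Phi_z$ for $z\in Z_r$, $i\le d$. Its dimension is at most $N$ by \eqref{eq:pack}. Supports belonging to different $z$ do not overlap, so $\cE$ has resolution $\delta$ by Lemma \ref{lem:cusp}(iii).

Let $\cN$ consist of the integers in $[4^p,4^{q+1})$. Then $\cI\asymp\sum_{\nu\in\cN}\nu^{-1}\gtrsim\cL$. Use \eqref{eq:smooth} with $h=r\lceil h_*/r\rceil\asymp h_*$. Proposition \ref{prop:est} and \eqref{eq:weights} give
\[
\E|\hat\theta(x)-\theta(x)|^2\lesssim h^{2\beta}+r^{2\beta}+\frac{r^d}{h^d\cL}\lesssim h_*^{2\beta}+\frac1{nh_*^d}=2h_*^{2\beta}.
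\]

\paragraph{Case 2: $h_*<N^{-1/d}$.}
Now $\cL h_*^{2\beta}=h_*^{-d}/N>1$. In particular, $\cL$ is large, and $\delta^{-d}\ge\e^{\cL-1}$ implies $q\gtrsim\cL$. Give each point $z=h_*k\in Z_{h_*}$ the direction $i(z)\in\{1,\dots,d\}$ with $i(z)\equiv k_1\pmod d$. Divide these points into at most $\lfloor N/2\rfloor$ groups, each of size at most
\[
b=\lceil3C_0h_*^{-d}/N\rceil\lesssim\cL h_*^{2\beta}.
\]
Put $M=\lfloor q/(6b)\rfloor$, so that $M\gtrsim h_*^{-2\beta}$.

Each group receives one pair of sensors \eqref{eq:pair}. If $z$ is the $m$-th point of the group, $m\ge1$, we set $(z_j,i_j)=(z,i(z))$ for $3mM\le j<3(m+1)M$. Let $\cE$ be the span of all pairs, so $\dim\cE\le N$. All indices lie between $3M$ and $q$, and $2^{-3M}\le h_*/2\le\rho_0$ for large $n$. Every element of $\cE$ is thus a sum of non-overlapping translates of functions covered by Lemma \ref{lem:cusp}(iii). Hence $\cE$ has resolution $\delta$.

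Lemma \ref{lem:share} estimates each $\theta_{i(z)}(z)$ with mean absolute error $O(M^{-1/2})=O(h_*^\beta)$. Within $\cJ'$, the points of direction $i$ contain a translate of $dh_*\Z^d$. Multilinear interpolation on this lattice estimates $\theta_i(x)$, $x\in\cJ$, with mean absolute error $O(h_*^\beta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Let $\mathcal D\subset\cJ$ be countable and dense. Choose a sequence $(z^{(k)},i^{(k)})$ that visits every element of $\mathcal D\times\{1,\dots,d\}$ infinitely often. Define $\varphi,\psi$ by \eqref{eq:pair}, summing over all $j\ge4^{k_0}$ with $k_0$ large, and setting $(z_j,i_j)=(z^{(k)},i^{(k)})$ for $4^k\le j<4^{k+1}$.

Both series converge in $H^{-2}(\R^d)$ by Lemma \ref{lem:cusp}(i) with $\nu=1$. By the same lemma and Lemmas \ref{lem:dft}(i) and \ref{lem:res}(iv), the corresponding series for $Y_\nu(\varphi)$ and $Y_\nu(\psi)$ converge absolutely, in mean square and almost surely. Apply Lemma \ref{lem:share} with $p=M=4^k$ to the partial sums, and pass to the limit by Fatou's lemma. This gives statistics $\check\theta_k$ with
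\[
\E|\check\theta_k-\theta_{i^{(k)}}(z^{(k)})|^2\lesssim4^{-k}.
\]
The errors tend to zero almost surely. Limits along subsequences recover $\theta$ on $\mathcal D$, and continuity recovers it on $\cJ$.
\end{proof}

\subsubsection{A fixed kernel}

\begin{proof}[Proof of Theorem \ref{thm:Kupper}]
Let $2\delta\le r\le\rho_0$, take $\Phi=K_{\delta,0}$, and let $\cN$ consist of the integers in $[r^{-2},\delta^{-2}]$. We claim that
\begin{equation}\label{eq:IK}
\cI\gtrsim\cL_K(r/\delta).
\end{equation}
The function $\gamma_K$ is positive and continuous. By \eqref{eq:scale}, the frequencies with $\delta^2\nu\in(1/4,1]$ give $\cI\gtrsim1$.

Now let $d\le2$ and $\int K\ne0$. Then $|\cF K|$ is bounded, and it is bounded below on some ball $B(0,b)$. For $0<t\le1$, restricting the integral defining $\Gamma_K(t)$ to $|\xi|\le b\sqrt t$ gives $\lambda_{\min}(\Gamma_K(t))\gtrsim t^{d/2-2}$. Plancherel's theorem gives
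\[
\norm{G_tK}^2\lesssim t^{d/2-2},\qquad\norm{G_t\nabla K}^2\lesssim\begin{cases}t^{-1/2},&d=1,\\\log(\e/t),&d=2.\end{cases}
\]
Hence $\gamma_\Phi(\nu)^2\gtrsim1/\nu$ if $d=1$, and $\gamma_\Phi(\nu)^2\gtrsim1/(\nu\log(\e/(\delta^2\nu)))$ if $d=2$. The block $4^{-k}<\delta^2\nu\le4^{1-k}$ thus contributes at least a multiple of $1$ or of $1/k$, respectively. Summing over $1\le k\le\log_2(r/\delta)$ proves \eqref{eq:IK}.

Since $\delta\le\nu^{-1/2}$ on $\cN$, Proposition \ref{prop:est} bounds the bias of $\tilde\theta_z$ by a multiple of
\[
\cI^{-1}\sum_{\nu\ge r^{-2}}\nu^{-1-\beta/2}\lesssim r^\beta/\cI.
\]
Taking $Z=\{z\}$ and $r=\rho_0$ proves (i). For (ii), put $h_*=(r^{-d}\cL_K(r/\delta))^{-1/(2\beta+d)}$ and $h=r\lceil h_*/r\rceil$. This bandwidth is admissible when $r_0$ is small. The mean squared error of \eqref{eq:smooth} is at most a multiple of $h^{2\beta}+(r/h)^d/\cI\lesssim(h_*+r)^{2\beta}$.
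\end{proof}

\subsection{Proof of the lower bounds}

Fix $\zeta\in C_c^\infty(\R^d;\R^d)$, supported in $B(0,1)$ and equal to a constant unit vector on $B(0,1/2)$. It may be chosen as a gradient or, for $d\ge2$, divergence-free. Define
\[
\theta_x(y)=\alpha\,\zeta\big((y-x)/h\big),\qquad x\in\cJ',\quad0<h\le\rho_0,\quad0<\alpha\le\epsilon_0h^\beta,
\]
with $\epsilon_0$ so small that $(\theta_x,-L)\in\Theta$. With $\kappa=\alpha^2h^d$, we have for every $y$
\begin{equation}\label{eq:avg}
\int|\theta_x(y)|^2\dd x\lesssim\kappa,\qquad\int|D\theta_x(y)|^2\dd x\lesssim\kappa h^{-2}.
\end{equation}
Integrals in $x$ are over $\cJ'$ unless stated otherwise.

Let $\TV(x)$ be the total variation distance between the laws of the data under $(0,-L)$ and $(\theta_x,-L)$. For $y\in B(x,h/2)$, the two risks of any estimator of $\theta(y)$ sum to at least $\alpha(1-\TV(x))$. This is the usual two-point bound \cite[Chapter 2]{Ts}. By Markov's inequality, for any Borel set $U\subset\cJ'$,
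\begin{equation}\label{eq:lecam}
\int_U\TV(x)^2\dd x\le\frac\varepsilon4\quad\Longrightarrow\quad\inf_{y\in B(x,h/2)}\risk(\cE,y)\ge\frac\alpha4
\end{equation}
for all $x\in U$ outside a set of measure at most $\varepsilon$.

\subsubsection{An information bound in the frequency domain}

Let $P=P_\omega$ be the orthogonal projection onto the complex span of $R_\omega^0\cE$. Define a bounded operator $V=V_{x,\omega}$ on $L^2(\Lambda)$ by
\[
Vu=-R_\omega^0\nabla\cdot(u\theta_x),\qquad\text{so that}\qquad V^*u=\theta_x\cdot\nabla R^0_{-\omega}u.
\]
Put
\[
\iota_U(\omega)=\frac1\kappa\int_U\norm{P(V+V^*)P}_\HS^2\dd x,\qquad\iota=\iota_{\cJ'}.
\]

\begin{proposition}\label{prop:info}
Every sensor system satisfies
\[
\int_U\TV(x)^2\dd x\lesssim\kappa\Big(\dim\cE+\int_\R\iota_U(\omega)\dd\omega\Big).
\]
\end{proposition}

\begin{proof}
Let $R^x_\omega$ be the resolvent for $(\theta_x,-L)$, and put $\widetilde Vu=-R^x_\omega\nabla\cdot(u\theta_x)$. By Lemma \ref{lem:res}(i), $\norm{\widetilde V}\lesssim\ell$. The resolvent identity on $H^{-1}(\Lambda)$ gives
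\[
R^x_\omega=(I+\widetilde V)R^0_\omega,\qquad\widetilde V=(I+\widetilde V)V.
\]
Set $\Xi=(I+\widetilde V)^*(I+\widetilde V)-I$. We first show that
\begin{equation}\label{eq:TV}
\TV(x)^2\lesssim\int_\R\norm{P\Xi P}_\HS^2\dd\omega.
\end{equation}

By Gram--Schmidt, choose real $g_1,g_2,\ldots\in L^2([0,T];\cE)$ with dense span such that the $X(g_j)$ are orthonormal under the null. These variables determine the data. By \eqref{eq:cov}, the functions $u_j(\omega)=(2\pi)^{-1/2}R^0_\omega\hat g_j(\omega)$ are orthonormal in $L^2(\R;L^2(\Lambda))$. Under the alternative, $(X(g_j))_{j\le k}$ has covariance $I+\Sigma$, where $\Sigma_{jj'}=\int\ip{P\Xi Pu_j}{u_{j'}}\dd\omega$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\norm\Sigma_\HS^2\le\int\sum_{j\le k}\norm{P\Xi Pu_j(\omega)}^2\dd\omega.
\end{equation}

The finite time horizon enters here. Take $\chi_1\in C_c^\infty(\R)$ equal to one on $[0,T]$. Any complex combination $g$ of the $g_j$ satisfies $\hat g=\hat\chi_1*\hat g/(2\pi)$. By \eqref{eq:slow},
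\[
\norm{R^0_\omega\hat g(\omega)}\lesssim\int|\hat\chi_1(\omega-s)|(1+|\omega-s|)\norm{R^0_s\hat g(s)}\dd s\lesssim\Big(\int\norm{R^0_s\hat g(s)}^2\dd s\Big)^{1/2}.
\]
So the map $\mathbb C^k\ni b\mapsto\sum_jb_ju_j(\omega)$ has bounded norm, uniformly in $k$, $\omega$ and $\cE$. The integrand in \eqref{eq:bessel} is the squared Hilbert--Schmidt norm of $P\Xi P$ composed with this map, and is therefore $O(\norm{P\Xi P}_\HS^2)$.

If $\norm\Sigma_\HS\le1/2$, the Kullback--Leibler divergence of $N(0,I+\Sigma)$ from $N(0,I)$ is $\frac12\operatorname{tr}(\Sigma-\log(I+\Sigma))\le\frac12\norm\Sigma_\HS^2$. By Pinsker's inequality, the total variation distance is then at most $2\norm\Sigma_\HS$. This bound is trivial if $\norm\Sigma_\HS>1/2$. Letting $k\to\infty$ proves \eqref{eq:TV}.

Finally,
\[
\Xi=V+V^*+\widetilde VV+(\widetilde VV)^*+\widetilde V^*(I+\widetilde V)V.
\]
After compression by $P$, the last three terms have Hilbert--Schmidt norm $O(\ell\norm{VP}_\HS)$. Since $\norm{Vu}\lesssim\ell\norm{u\theta_x}$, \eqref{eq:avg} gives $\int\norm{VP}_\HS^2\dd x\lesssim\kappa\ell^2\dim\cE$. As $\int\ell_\omega^4\dd\omega<\infty$, the claim follows.
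\end{proof}

\begin{lemma}\label{lem:iota}
Let $\dim\cE\le N$.
\begin{enumerate}
\item For $\Omega>0$, we have $\int_{|\omega|\le\Omega}\iota(\omega)\dd\omega\lesssim N(1+\log_+(\Omega N^{-2/d}))$.
\item If $\cE$ has resolution $\delta$, then $\iota(\omega)\lesssim N\ell^4(\delta^{-2}+h^{-2})$.
\item If $u=R^0_\omega\varphi$ with real $\varphi\in L^2(\Lambda)$ and $\norm u=1$, then $\int|\ip{(V+V^*)u}u|^2\dd x\lesssim\kappa\ell^4h^{-2}$.
\item If $\ell\le h$, $u\in L^2(\Lambda)$ and $\norm{u'}=1$, then $\int|\ip{(V+V^*)u}{u'}|^2\dd x\lesssim\kappa\norm u_-^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii), we use $\norm{P(V+V^*)P}_\HS\le2\norm{VP}_\HS$.

(i). Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $H$, with orthonormal eigenfunctions $f_k$. Comparison with a cube containing $\Lambda$ gives $\lambda_N\gtrsim N^{2/d}$. Let $\Pi$ project onto the span of $f_1,\dots,f_N$. Then
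\[
\int\norm{\Pi V}_\HS^2\dd x=\sum_{k\le N}\int\frac{\norm{\theta_x\cdot\nabla f_k}^2}{\omega^2+\lambda_k^2}\dd x\lesssim\kappa\sum_{k\le N}\frac{\lambda_k}{\omega^2+\lambda_k^2}.
\]
The last sum has integral $\pi N$ over $\omega\in\R$. Since $\norm{H^{-1/2}\nabla\cdot F}\le\norm F$, we also have
\[
\norm{(I-\Pi)Vu}^2\le\sup_{\lambda\ge\lambda_N}\frac\lambda{\omega^2+\lambda^2}\,\norm{u\theta_x}^2\le\frac{\norm{u\theta_x}^2}{\lambda_N\vee|\omega|}.
\]
Sum over an orthonormal basis of the range of $P$, and integrate in $x$ and $\omega$.

(ii). Let $u=R^0_\omega\varphi\ne0$ with $\varphi$ in the complex span of $\cE$. The spectral measure of $u$ for $H$ is that of $\varphi$ multiplied by the decreasing function $(\omega^2+\lambda^2)^{-1}$. By Chebyshev's association inequality, this cannot increase the mean of the normalised measure. Thus
\[
\frac{\norm{\nabla u}^2}{\norm u^2}\le\frac{\norm{\nabla\varphi}^2}{\norm\varphi^2}\le\delta^{-2}.
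\]
Now use $\norm{Vu}\lesssim\ell^2\norm{\theta_x\cdot\nabla u+u\nabla\cdot\theta_x}$ and \eqref{eq:avg}.

(iii). The function $v=R^0_{-\omega}u=(\omega^2+H^2)^{-1}\varphi$ is real, and $u=(H-\ii\omega)v$. Integration by parts gives
\[
\tfrac12\ip{(V+V^*)u}u=\int_\Lambda(Hv)\,\theta_x\cdot\nabla v
=\int_\Lambda\Big(\nabla v\cdot D\theta_x\nabla v-\tfrac12(\nabla\cdot\theta_x)(|\nabla v|^2+Lv^2)\Big).
\]
Only derivatives of $\theta_x$ remain. By Minkowski's integral inequality and \eqref{eq:avg}, the $L^2(\mathrm dx)$ norm of this expression is at most a multiple of $\sqrt\kappa\,h^{-1}\norm{H^{1/2}v}^2\lesssim\sqrt\kappa\,h^{-1}\ell^2$.

(iv). By \eqref{eq:avg} and \eqref{eq:energy}, $\int\norm{V^*u}^2\dd x\lesssim\kappa\norm u_-^2$. For the other term, put $v'=R^0_{-\omega}u'$. Then $\norm{\nabla v'}\lesssim\ell$, and elliptic regularity gives $\norm{v'}_{H^2(\Lambda)}\lesssim\norm{Hv'}\le1$. We have $|\ip{Vu}{u'}|\le\norm u_-\norm{\theta_x\cdot\nabla v'}_+$, and
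\[
\int\norm{\theta_x\cdot\nabla v'}_+^2\dd x\lesssim\kappa\big((\ell^{-2}+h^{-2})\norm{\nabla v'}^2+\norm{v'}_{H^2(\Lambda)}^2\big)\lesssim\kappa.\qedhere
\]
\end{proof}

\subsubsection{Arbitrary sensors}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $h=\rho_0n^{-1/(2\beta+d)}$ and $\alpha=\epsilon h^\beta$ with $\epsilon\le\epsilon_0$. Since $t\log(\e/t)\le1$ on $(0,1]$, we have $1\le n\le\delta^{-d}$, and hence $h\ge\rho_0\delta$. Use Lemma \ref{lem:iota}(i) for $|\omega|\le\delta^{-2}$ and Lemma \ref{lem:iota}(ii) for $|\omega|>\delta^{-2}$. This gives
\[
\int_\R\iota(\omega)\dd\omega\lesssim N\Big(1+\log\frac1{N\delta^d}\Big)+N\delta^2(\delta^{-2}+h^{-2})\lesssim n.
\]
By Proposition \ref{prop:info}, $\int\TV(x)^2\dd x\lesssim\kappa n\le\epsilon^2$. Choose $\epsilon$ small in terms of $\varepsilon$, and apply \eqref{eq:lecam}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
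Take $h=\rho_0$ and $\alpha=\epsilon h^\beta$. The projection $P$ has rank one, so Lemma \ref{lem:iota}(iii) gives $\iota(\omega)\lesssim\ell^4$. Hence $\int\TV(x)^2\dd x\lesssim\epsilon^2$, and \eqref{eq:lecam} applies for small $\epsilon$.
\end{proof}

\subsubsection{A fixed kernel}

\begin{proposition}\label{prop:K}
Grant Assumption K. Let $2\delta\le r\le\rho_0$ and $r/8\le h\le\rho_0$. Let $Z\subset\cJ'$ be $r$-separated, and let $\cE=\cE_\delta(Z)$.
\begin{enumerate}
\item $\int\TV(x)^2\dd x\lesssim\kappa r^{-d}\cL_K(r/\delta)$.
\item If $h=r/8$ and $U=\{x\in\cJ':\operatorname{dist}(x,Z)\ge r/4\}$, then $\int_U\TV(x)^2\dd x\lesssim\kappa r^{-d}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The system has dimension $O(r^{-d})$ and resolution a constant multiple of $\delta$. Let $C_2\ge8$ be a large constant. By Lemma \ref{lem:iota}(i),(ii), the frequencies with $\ell>r/C_2$ or $\ell<\delta$ contribute $O(r^{-d})$ to $\int\iota$. By Proposition \ref{prop:info}, it remains to treat the range
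\begin{equation}\label{eq:middle}
\delta\le\ell\le r/C_2.
\end{equation}
The integral of $\ell^4r^{-2}$ over these frequencies is bounded.

Let $P_z$ project onto the complex span of $R^0_\omega\cE_{\delta,z}$. For large $C_2$, Lemma \ref{lem:res}(iii) with $\rho=\ell$ shows that the summation map $\bigoplus_z\operatorname{ran}P_z\to\operatorname{ran}P$ has an inverse of norm at most $\sqrt2$. Consequently,
\begin{equation}\label{eq:blocks}
\norm{P(V+V^*)P}_\HS^2\le4\sum_{z,z'\in Z}\norm{P_{z'}(V+V^*)P_z}_\HS^2.
\end{equation}
Each block has at most $(d+2)^2$ entries.

\paragraph{Off-diagonal blocks.}
Let $u\in\operatorname{ran}P_z$ and $u'\in\operatorname{ran}P_{z'}$ be unit vectors, with $z\ne z'$. By Lemma \ref{lem:res}(i),(ii),
\[
|\ip{Vu}{u'}|\le\Big(\frac\ell{|z-z'|}\Big)^{d+1}\norm{\mu_{z,\ell}^{d+1}Vu}\,\norm{\mu_{z',\ell}^{d+1}u'}
\lesssim\Big(\frac\ell{|z-z'|}\Big)^{d+1}\ell\,\norm{\mu_{z,\ell}^{d+1}u\theta_x}.
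\]
The square of the last norm has integral $O(\kappa)$ in $x$. The entries of $V^*$ are covered by exchanging $z$ and $z'$. By \eqref{eq:pack}, these blocks contribute $O(r^{-d}\ell^4r^{-2})$ to $\iota(\omega)$, and hence $O(r^{-d})$ to its integral.

\paragraph{Diagonal blocks in (ii).}
For $x\in U$, the field $\theta_x$ vanishes on $B(z,r/8)$. For a unit vector $u\in\operatorname{ran}P_z$, Lemma \ref{lem:res}(ii) therefore gives
\[
\int_U\norm{Vu}^2\dd x\lesssim\kappa\ell^2\int_{|y-z|\ge r/8}|u(y)|^2\dd y\lesssim\kappa\ell^4r^{-2}.
\]
Summing over $z$ and integrating in $\omega$ proves (ii).

\paragraph{Diagonal blocks in (i).}
Let $\cE'_z\subset\cE_{\delta,z}$ be the real span of the $\partial_iK_{\delta,z}$ and $\Delta K_{\delta,z}$. Choose a basis of $\cE_{\delta,z}$ that is orthonormal for the real inner product \eqref{eq:real} and has at most one element outside $\cE_z'$. Its image under $R^0_\omega$ is an orthonormal basis of $\operatorname{ran}P_z$. By Lemma \ref{lem:iota}(iii), the diagonal entry of the exceptional element contributes $O(\ell^4r^{-2})$ to $\iota(\omega)$. Since $V+V^*$ is self-adjoint, Lemma \ref{lem:iota}(iv) bounds the contribution of every other entry by a multiple of $\norm u_-^2$, where $u=R^0_\omega\varphi$, $\varphi\in\cE'_z$ and $\norm u=1$.

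For large $C_2$, Lemma \ref{lem:res}(iv) gives $\norm{G_\omega\varphi}\le2$ and $\norm{u-G_\omega\varphi}\lesssim\ell$. Using $\norm\cdot_-\le\ell\norm\cdot$, the inclusion $H_0^1(\Lambda)\subset H^1(\R^d)$ and Plancherel's theorem, we obtain
\begin{equation}\label{eq:ratio}
\norm u_-^2\lesssim\ell^4+\frac{\int|\cF\varphi|^2(\ell^{-2}+|\xi|^2)^{-3}\dd\xi}{\int|\cF\varphi|^2(\ell^{-2}+|\xi|^2)^{-2}\dd\xi}.
\end{equation}
Up to a scalar factor, $\varphi=(b\cdot\nabla K+b_0\Delta K)_{\delta,z}$ with real $b,b_0$ and $|b|^2+b_0^2=1$. Put $t=\delta/\ell\le1$. The quotient in \eqref{eq:ratio} equals $\ell^2t^2I_3/I_2$, where
\[
I_k=\int_{\R^d}|\cF K(\xi)|^2\,\frac{(b\cdot\xi)^2+b_0^2|\xi|^4}{(t^2+|\xi|^2)^k}\dd\xi.
\]
Always $t^2I_3\le I_2$. Also $I_2\gtrsim1$, by monotonicity in $t$ and compactness in $(b,b_0)$. If $d=2$ and $\int K\ne0$, integration over a fixed small ball gives $I_2\gtrsim|b|^2\log(\e/t)$. In all cases, $|\cF K(\xi)|\le|\cF K(0)|+O(|\xi|)$ implies
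\begin{align*}
I_3&\lesssim1+\int_0^1\frac{s^{d-1}}{t^2+s^2}\dd s+|b|^2|\cF K(0)|^2\int_0^1\frac{s^{d-1}}{(t^2+s^2)^2}\dd s\\
&\lesssim t^{-1}+|b|^2|\cF K(0)|^2\,t^{(d\wedge3)-4}.
\end{align*}
Together, these bounds give $t^2I_3/I_2\lesssim\tau(t)$, where
\[
\tau(t)=\begin{cases}
1&\text{if }d=1\text{ and }\int K\ne0,\\
1/\log(\e/t)&\text{if }d=2\text{ and }\int K\ne0,\\
t&\text{otherwise.}
\end{cases}
\]
Thus $\iota(\omega)\lesssim r^{-d}(\ell^4r^{-2}+\ell^2\tau(\delta/\ell))$ on the range \eqref{eq:middle}. Substituting $|\omega|=t^2/\delta^2$ bounds its integral by a multiple of
\[
r^{-d}\Big(1+\int_{\delta/r}^1\tau(t)\frac{\mathrm dt}t\Big)\lesssim r^{-d}\cL_K(r/\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Klower}]
(i). Apply Proposition \ref{prop:K}(i) with $Z=\{z\}$, $r=h=\rho_0$ and $\alpha=\epsilon h^\beta\cL_K(1/\delta)^{-1/2}$. It gives $\int\TV(x)^2\dd x\lesssim\epsilon^2$. For a small fixed $\epsilon$, the exceptional set in \eqref{eq:lecam} does not cover $B(z,h/2)\subset\cJ'$. Hence $\risk(\cE_{\delta,z},z)\ge\alpha/4$.

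(ii). Put $h_*=(r^{-d}\cL_K(r/\delta))^{-1/(2\beta+d)}$, which is at most $\rho_0$ when $r_0$ is small. If $h_*\ge r$, apply Proposition \ref{prop:K}(i) with $h=h_*$ and $\alpha=\epsilon h^\beta$. Then $\int\TV(x)^2\dd x\lesssim\epsilon^2$, and \eqref{eq:lecam} gives $\risk(\cE_\delta(Z_r))\gtrsim h_*^\beta$.

If $h_*<r$, apply Proposition \ref{prop:K}(ii) with $h=r/8$ and $\alpha=\epsilon h^\beta$. Then $\int_U\TV(x)^2\dd x\lesssim\epsilon^2$. The set $\cJ$ contains a ball, and the balls $B(z,r/4)$ cover at most half of each grid cell. The measure of $U\cap\cJ$ is therefore bounded below for $r\le r_0$. By \eqref{eq:lecam}, $\risk(\cE_\delta(Z_r))\gtrsim r^\beta$. In both cases, the risk is at least a multiple of $h_*^\beta+r^\beta$.
\end{proof}

\end{document}
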